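# A Sharp Eigenvalue Bound for Pseudomonotone Mixed Variational Inequalities in Finite Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which operators can occur in a mixed variational inequality with a pseudomonotone or quasimonotone bifunction, when the real-valued function may be chosen freely. For an affine operator on a set with nonempty interior, we prove that the symmetric part of the matrix has at most two negative eigenvalues. For a locally Lipschitz operator, the same holds for the Jacobian at almost every interior point. A continuous function allows only one negative eigenvalue, but the bound two is sharp: for every locally Lipschitz operator on the plane, a space-filling curve yields a coercive and lower semicontinuous function that makes the bifunction strongly pseudomonotone. This gives a complete answer for symmetric matrices. For nonsymmetric matrices, we find a further obstruction.

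**Keywords** Variational inequalities · Equilibrium problems · Generalized monotonicity · Space-filling curves · Heisenberg group

**Mathematics Subject Classification** 47H05 · 49J40 · 90C26 · 28A75

## 1 Introduction

A mixed variational inequality is specified by a set $K\subset\mathbb R^n$, an operator $T:K\to\mathbb R^n$ and a function $h:K\to\mathbb R$. It is the equilibrium problem for the bifunction

$$f_h^T(x,y):=\langle T(x),y-x\rangle+h(y)-h(x).\tag{1}$$

Many existence theorems and algorithms for equilibrium problems require the bifunction to be pseudomonotone or quasimonotone (see [1–3]).

Iusem and Lara [4] studied the case of a lower semicontinuous (lsc), nonconvex $h$ by asymptotic analysis. When comparing their results with equilibrium theory, they note that (1) is monotone if $T(x)=Ax+a$ with $A$ positive semidefinite. They then give an indefinite matrix and a function for which pseudomonotonicity fails [4, Sect. 3.3]. Monotonicity of (1) does not depend on $h$, but pseudomonotonicity does, and another function restores it in their example. This suggests the following question: *how far from monotone can $T$ be, if $f_h^T$ is pseudomonotone for some $h$?*

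For $h=0$, it is classical that the symmetric part of the Jacobian has at most one negative eigenvalue (see [5–7]). Bigi and Passacantando [3] analyze monotonicity conditions for linear equilibrium problems, which include affine $T$ with quadratic $h$. We know of no earlier bound for arbitrary $h$.

We show that the classical bound survives for continuous $h$ and fails for lsc $h$, where the correct bound is two. More precisely, let $K$ have nonempty interior.

- If $T$ is locally Lipschitz and $f_h^T$ is quasimonotone, then the symmetric part of the Jacobian has at most two negative eigenvalues almost everywhere in $\operatorname{int}K$. The function $h$ need not even be measurable (Theorem 3.1).
- For every locally Lipschitz $T:\mathbb R^2\to\mathbb R^2$, some coercive and lsc $h$ makes $f_h^T$ strongly pseudomonotone. With this $h$, the problem has exactly one solution on every nonempty closed set (Theorem 3.2).
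- For a symmetric matrix, pseudomonotonicity on $\mathbb R^n$ can be achieved with a convex, a continuous or an lsc function exactly when the number of negative eigenvalues is at most zero, one or two, respectively (Theorem 3.3).

Section 2 contains the definitions and a reformulation of quasimonotonicity. In Sect. 3, we treat general operators, then affine ones, and finally return to the comparison made in [4].

## 2 Preliminaries and Basic Definitions

Norms are Euclidean, $B(x,r)$ is the closed ball, and a *null set* is a set of Lebesgue measure zero. All functions are finite-valued. We write $S_\lambda(h):=\{x:h(x)\le\lambda\}$, and call $h$ coercive if all these sets are bounded. The solution set of the mixed variational inequality is

$$S(T;h;K):=\{x\in K: f_h^T(x,y)\ge0,\ \forall\,y\in K\}.$$

When $T(x)=Ax+a$, we write $f_h^A$ for $f_h^T$.

A bifunction $f$ is said to be, on $K$:

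(a) quasimonotone, if $f(x,y)>0$ implies $f(y,x)\le0$;

(b) pseudomonotone, if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(c) strongly pseudomonotone, if for some $\kappa>0$, $f(x,y)\ge0$ implies $f(y,x)\le-\kappa\|x-y\|^2$.

Here $x,y$ range over $K$. Clearly, (c) implies (b), and (b) implies (a).

A matrix $A\in\mathbb R^{n\times n}$ is negative definite on a subspace $N$ if $\langle Au,u\rangle<0$ for all $u\in N\setminus\{0\}$. The largest dimension of such a subspace is denoted by $\nu(A)$. It equals the number of negative eigenvalues of $A+A^\top$, counted with multiplicity. We also set

$$\omega_A(u,v):=\tfrac12\big(\langle Au,v\rangle-\langle Av,u\rangle\big).$$

The antisymmetric part of $f_h^T$ is

$$\Phi(x,y):=\tfrac12\langle T(x)+T(y),y-x\rangle+h(y)-h(x).\tag{2}$$

The smaller of $f_h^T(x,y)$ and $f_h^T(y,x)$ equals $-\frac12\langle T(x)-T(y),x-y\rangle-|\Phi(x,y)|$. Hence, $f_h^T$ is quasimonotone on $K$ iff

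$$|\Phi(x,y)|\ge-\tfrac12\langle T(x)-T(y),x-y\rangle,\quad\forall\,x,y\in K.\tag{3}$$

**Remark 2.1** (i) The pairs $(T+a,h)$ and $(T,h+\langle a,\cdot\rangle)$ have the same bifunction. Thus, we may take $a=0$ in proofs about affine operators.

(ii) If $L:\mathbb R^m\to\mathbb R^n$ is linear, then $f_h^T(x_0+Lu,x_0+Lv)$ is the bifunction of the operator $L^\top T(x_0+L\,\cdot)$ and the function $h(x_0+L\,\cdot)$. Thus, we may restrict the problem to affine subspaces and change coordinates.

For points $p=(t_p,s_p,z_p)$ and $q=(t_q,s_q,z_q)$ of $\mathbb R^3$, define

$$\sigma(p,q):=z_q-z_p-\tfrac12(s_p+s_q)(t_q-t_p).$$

Given $A\in\mathbb R^{3\times3}$, there are orthonormal coordinates and $\beta\in\mathbb R$ for which

$$\omega_A(x,y)=\beta(x_1y_2-x_2y_1).\tag{4}$$

**Proposition 2.1** *Let $T(x)=Ax$, where $A\in\mathbb R^{3\times3}$ satisfies (4), and set*

$$z(x):=h(x)+\tfrac12\langle Ax,x\rangle+\beta x_1x_2,\qquad j(x):=(x_1,\,2\beta x_2,\,z(x)).$$

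*Then $\Phi(x,y)=\sigma(j(x),j(y))$.*

*Proof* By (2), $\Phi(x,y)=h(y)-h(x)+\frac12\langle Ay,y\rangle-\frac12\langle Ax,x\rangle+\omega_A(x,y)$. Now use the identity $x_1y_2-x_2y_1=y_1y_2-x_1x_2-(x_2+y_2)(y_1-x_1)$. □

The next result combines the extension and differentiability theorems of Franchi, Serapioni and Serra Cassano for intrinsic Lipschitz functions, written in coordinates for the first Heisenberg group. It is needed only for Theorem 3.4 and its consequences.

**Proposition 2.2** [8] *Let $Z\subset\mathbb R^2$ be closed. Suppose that $\psi:Z\to\mathbb R$ satisfies, for some $\Lambda>0$ and all $(t,z),(t',z')\in Z$,*

$$|\psi(t',z')-\psi(t,z)|\le\Lambda d,\qquad d:=|t'-t|+|z'-z-\psi(t,z)(t'-t)|^{1/2}.\tag{5}$$

*Then $\psi$ has an extension to $\mathbb R^2$ which satisfies (5) with a possibly larger constant. Moreover, for almost every $(t,z)$ there exists $k\in\mathbb R$ such that $\psi(t',z')-\psi(t,z)-k(t'-t)=o(d)$ as $(t',z')\to(t,z)$.*

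## 3 Generalized Monotone Mixed Variational Inequalities

Throughout this section, $K\subset\mathbb R^n$ has nonempty interior.

### 3.1 The General Case

We begin with continuous functions, for which the classical bound persists.

**Proposition 3.1** *Let $T$ and $h$ be continuous, and let $f_h^T$ be quasimonotone on $K$. If $T$ is differentiable at $x\in\operatorname{int}K$, then $\nu(DT(x))\le1$.*

*Proof* Suppose that $DT(x)$ is negative definite on a plane $N$. For small $r>0$, we have $\langle T(x+ru)-T(x-ru),u\rangle<0$ for all unit vectors $u\in N$. By (3), the function $u\mapsto\Phi(x-ru,x+ru)$ has no zero on the unit circle of $N$. This is impossible, because it is continuous and odd. □

For arbitrary $h$, consider first a negative definite $A\in\mathbb R^{3\times3}$. If $A$ is symmetric, (3) says that $h+\frac12\langle A\,\cdot,\cdot\rangle$ has an inverse which is Hölder continuous of exponent $1/2$. Such a map cannot send a subset of $\mathbb R$ onto a set of dimension three.

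If $A$ is not symmetric, $\Phi$ is no longer the increment of a function. Proposition 2.1 leads instead to the cone condition that defines the vertical curves of Antonelli and Young [9, 10]. A direct count of separated points then gives the order $\delta^{-3}$, which just fails to exclude dimension three. The following lemma improves the exponent by a porosity argument.

**Lemma 3.1** *Given $0<c\le1$ and $R>0$, there exist $C,\alpha>0$ with the following property. Let $0<\delta\le1$, and let $X\subset[-R,R]^3$ be a finite set such that*

$$|\sigma(p,q)|\ge c\big((t_q-t_p)^2+(s_q-s_p)^2\big),\quad\forall\,p,q\in X,\tag{6}$$

*and $|\sigma(p,q)|\ge\delta^2$ for all distinct $p,q\in X$. Then $X$ has at most $C\delta^{\alpha-3}$ points.*

*Proof* Set $M:=2/c\ge2$. For $p\in X$ and $r>0$, define

$$\ell_p(t,z):=z-z_p-s_p(t-t_p),\qquad \Pi(p,r):=\{(t,z):|t-t_p|\le r,\ |\ell_p(t,z)|\le r^2\}.$$

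The parallelogram $\Pi(p,r)$ has area $4r^3$. Let $U(r):=\bigcup_{p\in X}\Pi(p,r)$, and denote its area by $|U(r)|$.

*Step 1.* We claim that if $\Pi(p,r)$ meets $\Pi(q,r)$, then

$$|s_q-s_p|\le Mr,\qquad|\sigma(p,q)|\le2Mr^2,\qquad\Pi(q,r)\subset\Pi(p,2Mr).\tag{7}$$

Indeed, we have the identity

$$\ell_p(t,z)-\ell_q(t,z)=\sigma(p,q)+(s_q-s_p)\Big(t-\frac{t_p+t_q}2\Big).\tag{8}$$

Evaluating it at a common point and using (6), we get

$$c(s_q-s_p)^2\le|\sigma(p,q)|\le2r^2+r|s_q-s_p|.$$

This gives the two inequalities in (7). If $(t,z)\in\Pi(q,r)$, then $|t-t_p|\le3r$, and (8) yields $|\ell_p(t,z)|\le(1+4M)r^2\le4M^2r^2$. This proves the inclusion.

*Step 2.* We claim that there is an integer $m\ge2$, depending only on $c$, such that every $\Pi(p,r)$ contains a set of area $r^3/m^2$ disjoint from $U(r/m)$. Only (6) will be used.

The change of variables

$$(t,s,z)\mapsto\Big(\frac{t-t_p}r,\ \frac{s-s_p}r,\ \frac{\ell_p(t,z)}{r^2}\Big)$$

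divides $\sigma$ by $r^2$ and preserves (6). It carries $\Pi(q,\rho)$ to $\Pi(q',\rho/r)$, where $q'$ is the image of $q$. So we may assume that $p=0$ and $r=1$.

Put $b:=1/(2M)$. The squares

$$[b,b+1/m]\times[i/m,(i+1)/m],\qquad i=-m,\dots,m-1,$$

lie in $\Pi(0,1)=[-1,1]^2$. Suppose that, for each $i$, the $i$-th square meets $\Pi(q_i,1/m)$ for some $q_i=(t_i,s_i,z_i)\in X$. By (7), $|s_i|\le M$. Hence,

$$t_i=b+O(1/m),\qquad z_i=i/m+O(1/m),$$

where the implied constants depend only on $c$. It follows that $\sigma(q_i,q_{i+1})=O(1/m)$, and then $s_{i+1}-s_i=O(m^{-1/2})$ by (6). Consequently, the numbers

$$\sigma_i:=\sigma(0,q_i)=\frac im-\frac{bs_i}2+O(1/m)$$

satisfy $\sigma_{i+1}-\sigma_i=O(m^{-1/2})$.

Since $|bs_i/2|\le1/4$, we have $\sigma_{-m}<0<\sigma_{m-1}$ for large $m$. Thus, $\sigma_i=O(m^{-1/2})$ for some $i$. But (6) gives $|\sigma_i|\ge ct_i^2\ge cb^2/2$ for large $m$, a contradiction. Therefore, one of the squares misses $U(1/m)$.

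*Step 3.* Take a maximal pairwise disjoint family among the sets $\Pi(p,r)$, $p\in X$, and let $N$ be its cardinality. Steps 1 and 2 give

$$|U(r)|\le32M^3Nr^3,\qquad|U(r)|-|U(r/m)|\ge Nr^3/m^2.$$

Define $\alpha>0$ by $m^{-\alpha}=1-(32M^3m^2)^{-1}$. Then $|U(r/m)|\le m^{-\alpha}|U(r)|$. Since $|U(1)|$ is bounded in terms of $R$, there exists $C_1=C_1(c,R)$ with $|U(r)|\le C_1r^\alpha$ for $0<r\le1$.

Finally, take $r=\delta/(2M)$. Then $2Mr^2<\delta^2$, so the sets $\Pi(p,r)$ are pairwise disjoint by (7). Their number is at most $C_1r^{\alpha-3}/4$. □

The improved exponent can be used at every scale, even if the operator is only close to a linear one.

**Lemma 3.2** *For every negative definite $A\in\mathbb R^{3\times3}$, there exists $\eta>0$ with the following property. If $E\subset\mathbb R^3$ and $T:E\to\mathbb R^3$ satisfy*

$$\|T(x)-T(y)-A(x-y)\|\le\eta\|x-y\|,\quad\forall\,x,y\in E,\tag{9}$$

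*and $f_h^T$ is quasimonotone on $E$ for some $h:E\to\mathbb R$, then $E$ is a null set.*

*Proof* After multiplying the data by a positive constant and changing orthonormal coordinates, we may assume (4) and $\langle Au,u\rangle\le-3\|u\|^2$. Let $C,\alpha$ be given by Lemma 3.1 for $c=(2+8\beta^2)^{-1}$ and $R=2+2|\beta|$. Fix $0<\delta<1/2$ with $8C\delta^\alpha\le1/2$, and set $\eta:=\delta^2$ and $N:=C\delta^{\alpha-3}$.

By (3) and (9), $|\Phi(x,y)|\ge\|x-y\|^2$ on $E$. Thus, for $x\in E$ and $r>0$,

$$E(x,r):=\{y\in E:|\Phi(x,y)|\le r^2\}\subset B(x,r).$$

We claim that $E(x,r)$ is covered by at most $N$ sets $E(y,2\delta r)$ with $y\in E$. Replace $T$ and $h$ by

$$u\mapsto\frac{T(x+ru)-T(x)}r,\qquad u\mapsto\frac{f_h^T(x,x+ru)}{r^2}.$$

This preserves (9) and divides the bifunction by $r^2$. So we may assume that $x=0$, $r=1$, $T(0)=0$ and $h(0)=0$.

Let $\Phi_0$ be the function (2) for the operator $y\mapsto Ay$ and the same $h$. On $E(0,1)$, we have $\|T(y)-Ay\|\le\delta^2$, and therefore $|\Phi-\Phi_0|\le2\delta^2$. Let $Y\subset E(0,1)$ be a finite set whose distinct points satisfy $|\Phi(y,y')|>4\delta^2$. For such points, Proposition 2.1 gives

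$$|\sigma(j(y),j(y'))|=|\Phi_0(y,y')|\ge\tfrac12|\Phi(y,y')|\ge\max\big\{2\delta^2,\tfrac12\|y-y'\|^2\big\}.$$

In particular, $j$ is injective on $Y$, and $j(Y)$ satisfies (6). Moreover, $z(y)=\Phi_0(0,y)+\beta y_1y_2$, so $j(Y)\subset[-R,R]^3$. By Lemma 3.1, $Y$ has at most $N$ points. If $Y$ has the largest possible cardinality, the sets $E(y,2\delta)$, $y\in Y$, cover $E(0,1)$. The claim follows.

Applying the claim $k$ times, we cover $E(x,r)$ by at most $N^k$ balls of radius $(2\delta)^kr$. Since $N(2\delta)^3\le1/2$, their total volume tends to zero. Hence, every $E(x,r)$ is null, and so is $E=\bigcup_{r\in\mathbb N}E(x,r)$. □

We can now prove the general bound.

**Theorem 3.1** *Let $T:K\to\mathbb R^n$ be continuous, and let $h:K\to\mathbb R$ be any function. If $f_h^T$ is quasimonotone on $K$, then*

$$\{x\in\operatorname{int}K:\ T\text{ is differentiable at }x\text{ and }\nu(DT(x))\ge3\}\tag{10}$$

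*is a null set. In particular, $\nu(DT(x))\le2$ almost everywhere in $\operatorname{int}K$ if $T$ is locally Lipschitz, and everywhere in $\operatorname{int}K$ if $T$ is continuously differentiable.*

*Proof* For each matrix $A$ with $\nu(A)\ge3$, choose a linear isometry $L:\mathbb R^3\to\mathbb R^n$ such that $L^\top AL$ is negative definite. Let $\eta_A$ be the constant of Lemma 3.2 for $L^\top AL$. For $k\in\mathbb N$, let $F(A,k)$ be the set of all $x\in\operatorname{int}K$ such that

$$\|T(y)-T(x)-A(y-x)\|\le\eta_A\|y-x\|\quad\text{whenever }y\in K,\ \|y-x\|<1/k.$$

This set is relatively closed in $\operatorname{int}K$, hence measurable.

Fix $x_0\in\mathbb R^n$. By Remark 2.1(ii) and Lemma 3.2, every subset of $\{u:x_0+Lu\in F(A,k)\}$ with diameter less than $1/k$ is null in $\mathbb R^3$. So the whole section is null, and $F(A,k)$ is null by Fubini's theorem.

Countably many of the open balls $\{A':\|A'-A\|<\eta_A\}$, taken in the operator norm, cover all matrices with $\nu\ge3$. If $DT(x)$ lies in the ball centered at $A$, then $x\in F(A,k)$ for some $k$. Hence, (10) is null.

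The locally Lipschitz case follows from Rademacher's theorem. In the continuously differentiable case, (10) is open, and therefore empty. □

We show next that two negative eigenvalues can occur, and that in the plane every locally Lipschitz operator is admissible. We order the plane along the Sierpiński–Knopp curve (see [11]), as Platzman and Bartholdi [12] did for the traveling salesman problem.

We must also integrate $T$ along the curve, with a remainder estimate of the kind used in rough path theory [13]. The Hölder exponent of the curve is $1/2$, so Young's integral does not apply. An exact cancellation takes its place.

**Lemma 3.3** *Let $T:\mathbb R^2\to\mathbb R^2$ be locally Lipschitz. There exist a continuous surjection $\gamma:\mathbb R_+\to\mathbb R^2$ and a continuous function $I:\mathbb R_+\to\mathbb R$ such that*

$$e(s,t):=I(t)-I(s)-\langle T(\gamma(s)),\gamma(t)-\gamma(s)\rangle$$

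*satisfies, for every $R\in\mathbb N$ and some $C_R>0$,*

$$\|\gamma(t)-\gamma(s)\|^2+|e(s,t)|\le C_R|t-s|,\quad\forall\,s,t\in[0,R].\tag{11}$$

*Proof* By a *cell* we mean an interval $[i2^{-l},(i+1)2^{-l}]$ with integers $i,l\ge0$. To each cell $J$ we attach a right isosceles triangle $\Delta_J$. It is recorded as a triple $(a,b,c)$, where the hypotenuse runs from $a$ to $b$ and $c$ is the remaining vertex.

For $J=[k,k+1]$, take $a=((-2)^k,0)$ and $b=((-2)^{k+1},0)$. Place $c$ above the horizontal axis if $k$ is even, and below it if $k$ is odd. These triangles cover $\mathbb R^2$.

If $J$ carries $(a,b,c)$, let $d:=(a+b)/2$. Attach $(a,c,d)$ to the left half $J'$ of $J$, and $(c,b,d)$ to its right half $J''$. Then $\Delta_J=\Delta_{J'}\cup\Delta_{J''}$, and

$$\operatorname{diam}\Delta_J=3\cdot2^k|J|^{1/2}\quad\text{for }J\subset[k,k+1].$$

By induction, the rule $\gamma(s):=a$, $\gamma(t):=b$ for $J=[s,t]$ defines $\gamma$ consistently on the dyadic numbers.

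Let $W[a,b]:=\int_0^1\langle T(a+\theta(b-a)),b-a\rangle\,d\theta$, and define

$$\mu(J):=\tfrac12\big(W[a,b]+W[a,c]+W[c,b]\big).$$

Since $W[d,c]+W[c,d]=0$ and $W[a,d]+W[d,b]=W[a,b]$, we have

$$\mu(J')+\mu(J'')=\mu(J).$$

Hence, there is a function $I$ on the dyadic numbers with $I(t)-I(s)=\mu([s,t])$ for every cell $[s,t]$.

Now let $s<t$ be any dyadic numbers in $[0,R]$. The maximal cells $J_1,\dots,J_N$ contained in $[s,t]$ tile this interval. At most $R$ of them have length one, at most two have any given smaller length, and none is longer than $t-s$. Summing a geometric series, we get

$$\rho:=\sum_{i=1}^N\operatorname{diam}\Delta_{J_i}\le C_R'(t-s)^{1/2}.$$

Triangles of adjacent cells share a vertex, so all of them lie in $B(\gamma(s),\rho)$. In particular, $\|\gamma(t)-\gamma(s)\|\le\rho$.

Let $\Lambda$ be a Lipschitz constant of $T$ on $\bigcup_{k<R}\Delta_{[k,k+1]}$. Replacing $T$ by the constant vector $T(\gamma(s))$ changes $\mu(J_i)$ by at most $\frac32\Lambda\rho\operatorname{diam}\Delta_{J_i}$. It turns $\sum_i\mu(J_i)$ into $\langle T(\gamma(s)),\gamma(t)-\gamma(s)\rangle$. Therefore, $|e(s,t)|\le\frac32\Lambda\rho^2$. Also,

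$$|e(s,t)+e(t,s)|=|\langle T(\gamma(t))-T(\gamma(s)),\gamma(t)-\gamma(s)\rangle|\le\Lambda\rho^2.$$

This proves (11) for dyadic arguments. Consequently, $\gamma$ and $I$ are uniformly continuous on the dyadic numbers of $[0,R]$, and their continuous extensions satisfy (11).

Finally, every $x\in\mathbb R^2$ belongs to the triangles of a nested sequence of cells shrinking to some $t$. Then $\gamma(t)=x$. □

**Theorem 3.2** *Let $T:\mathbb R^2\to\mathbb R^2$ be locally Lipschitz. Then there exists a coercive and lsc function $h:\mathbb R^2\to\mathbb R$ such that:*

(i) *$f_h^T$ is strongly pseudomonotone on $\mathbb R^2$;*

(ii) *$S(T;h;D)$ is a singleton for every nonempty closed set $D\subset\mathbb R^2$.*

*Proof* Take $\gamma$ and $I$ from Lemma 3.3. Choose a continuous nondecreasing function $g:\mathbb R_+\to\mathbb R_+$ with $g(t)\ge C_{\lfloor t\rfloor+1}$, growing fast enough that

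$$H(t):=tg(t)-I(t)\to+\infty\quad\text{as }t\to+\infty.$$

Let $s<t$, $x=\gamma(s)$ and $y=\gamma(t)$. Since $tg(t)-sg(s)\ge g(t)(t-s)$, estimate (11) gives

$$\begin{aligned}\langle T(x),y-x\rangle+H(t)-H(s)&\ge g(t)(t-s)-e(s,t)\ge\|x-y\|^2,\\ \langle T(y),x-y\rangle+H(s)-H(t)&\le-g(t)(t-s)-e(t,s)\le-\|x-y\|^2.\end{aligned}\tag{12}$$

Define $\tau(x):=\min\{t:\gamma(t)=x\}$ and $h:=H\circ\tau$. The first line of (12), applied with $x=y$, shows that $h(x)=\min\{H(t):\gamma(t)=x\}$. Thus, $S_\lambda(h)=\gamma(S_\lambda(H))$ is compact for every $\lambda$, and $h$ is lsc and coercive.

The function $\tau$ is injective, and (12) yields

$$\tau(x)<\tau(y)\ \Longrightarrow\ f_h^T(x,y)\ge\|x-y\|^2\ \text{ and }\ f_h^T(y,x)\le-\|x-y\|^2.\tag{13}$$

If $x\ne y$ and $f_h^T(x,y)\ge0$, then (13) forces $\tau(x)<\tau(y)$, and (i) follows.

The sets $S_\lambda(\tau)=\gamma([0,\lambda])$ are compact, so $\tau$ has a unique minimizer $\bar x$ on $D$. By (13), $\bar x$ is a solution, while $f_h^T(y,\bar x)<0$ for every other $y\in D$. This proves (ii). □

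The construction extends to higher dimensions as follows.

**Corollary 3.1** *Let $T(x)=P^\top T_0(Px)+\nabla g(x)$, where $P:\mathbb R^n\to\mathbb R^2$ is linear, $T_0:\mathbb R^2\to\mathbb R^2$ is locally Lipschitz, and $g:\mathbb R^n\to\mathbb R$ is convex and differentiable. Then $f_h^T$ is pseudomonotone on $\mathbb R^n$ for some lsc $h$.*

*Proof* Let $h_0$ be given by Theorem 3.2 for $T_0$, and let $f_0$ be the corresponding bifunction. For $h:=h_0\circ P-g$, the convexity of $g$ gives

$$f_h^T(x,y)\le f_0(Px,Py),\quad\forall\,x,y\in\mathbb R^n.\tag{14}$$

If $f_h^T(x,y)\ge0$, then $f_0(Px,Py)\ge0$. Hence, $f_h^T(y,x)\le f_0(Py,Px)\le0$. □

### 3.2 Affine Operators

We now take $T(x)=Ax+a$. For symmetric matrices, the previous results give a complete answer.

**Theorem 3.3** *Let $A\in\mathbb R^{n\times n}$ be symmetric. Then:*

(i) *$f_h^A$ is pseudomonotone on $\mathbb R^n$ for some convex $h$ iff $\nu(A)=0$.*

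(ii) *$f_h^A$ is pseudomonotone on $K$ for some continuous $h$ iff $\nu(A)\le1$.*

(iii) *$f_h^A$ is pseudomonotone on $K$ for some $h$ iff $\nu(A)\le2$. In this case, $h$ can be chosen lsc.*

*The same statements hold for quasimonotonicity, and the conditions on $\nu(A)$ remain necessary when $A$ is not symmetric.*

*Proof* *Sufficiency.* In (i), take $h=0$. In (iii), write $A=B-P^\top P$, with $B$ symmetric positive semidefinite and $P\in\mathbb R^{2\times n}$, and apply Corollary 3.1.

In (ii), the same decomposition holds with $P\in\mathbb R^{1\times n}$. The bifunction $f_0$ of $T_0(t)=-t$ and $h_0(t)=t^3+t$ satisfies

$$f_0(t,s)=(t-s)(t-1-t^2-ts-s^2)<0\quad\text{for }s<t,$$

because $t^2+ts+s^2\ge\frac34t^2>t-1$. So $f_0$ is pseudomonotone. The polynomial $h(x)=h_0(Px)-\frac12\langle Bx,x\rangle$ satisfies (14), and we conclude as before.

*Necessity.* Let $A$ be any matrix, and let $f_h^A$ be quasimonotone. Parts (ii) and (iii) follow from Proposition 3.1 and Theorem 3.1.

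For (i), suppose that $\langle Au,u\rangle=-1$ for some $u$. For $s<t$, set $m(s,t):=(h(tu)-h(su))/(t-s)$. Then

$$f_h^A(su,tu)=(t-s)(m(s,t)-s),\qquad f_h^A(tu,su)=(t-s)(t-m(s,t)).$$

Hence, $m(s,t)\le s$ or $m(s,t)\ge t$. Since $m$ is continuous on the connected set $\{s<t\}$, the same alternative holds throughout. Replacing $u$ by $-u$ if necessary, we may assume it is the second. For $s<0<t$, convexity gives

$$t\le m(s,t)=\frac{|s|\,m(s,0)+t\,m(0,t)}{|s|+t}\le\frac{|s|\,m(0,1)+t\,m(0,t)}{|s|+t}.$$

Letting $s\to-\infty$, we obtain $t\le m(0,1)$ for all $t>0$, a contradiction. □

Without symmetry, the condition $\nu(A)\le2$ is no longer sufficient. If the skew part is nonzero, it must be nonzero on every plane on which $A$ is negative definite.

**Theorem 3.4** *Suppose that $A\ne A^\top$, and that there is a two-dimensional subspace $N$ on which $A$ is negative definite and $\omega_A$ vanishes. Then there is no $h:K\to\mathbb R$ for which $f_h^A$ is quasimonotone on $K$.*

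*Proof* Assume that such an $h$ exists. We may suppose that $N\not\subset V:=\operatorname{Ker}(A-A^\top)$. Indeed, if $N=\operatorname{span}\{u,v\}\subset V$, we replace $u$ by $u+\varepsilon w$, with $w\notin V$ and $\varepsilon>0$ small. Both assumptions on $N$ are preserved.

Choose $e_1$ such that $\omega_A(e_1,\cdot)$ does not vanish on $N$. Then $e_1\notin N$. Choose a basis $e_2,e_3$ of $N$ with $\omega_A(e_1,e_2)=\frac12$ and $\omega_A(e_1,e_3)=0$. By Remark 2.1, we may assume that $n=3$, that $K=[-\rho,\rho]^3$ for some $\rho>0$, that (4) holds with $\beta=\frac12$, and that $N=\{x:x_1=0\}$.

There are $c,C>0$ with $-\frac12\langle Au,u\rangle\ge2c(u_2^2+u_3^2)-Cu_1^2$ for all $u$. We combine this with (3), Proposition 2.1 and the inequality $\frac12|u_1u_2|\le cu_2^2+u_1^2/(16c)$. For some $C'>0$ and all $x,y\in K$, we obtain

$$c\big((y_2-x_2)^2+(y_3-x_3)^2\big)\le|z(y)-z(x)-x_2(y_1-x_1)|+C'(y_1-x_1)^2.\tag{15}$$

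Thus, the pair $(x_1,z(x))$ determines $x$. On the set $Z$ of these pairs, write $x_2=\psi(x_1,z(x))$ and $x_3=\chi(x_1,z(x))$.

By (15), $\psi$ satisfies (5). Being bounded, it is then uniformly continuous, so it extends to the closure of $Z$ with the same inequality. Apply Proposition 2.2. By Fubini's theorem, there exists $t\in[-\rho,\rho]$ such that, for almost every $z$,

$$\psi(t,z')-\psi(t,z)=o(|z'-z|^{1/2})\quad\text{as }z'\to z.\tag{16}$$

The map $G(z):=(\psi(t,z),\chi(t,z))$ sends $Z_t:=\{z:(t,z)\in Z\}$ onto $[-\rho,\rho]^2$. By (15), $c\|G(z')-G(z)\|^2\le|z'-z|$. In particular, $G$ sends null subsets of $Z_t$ to null subsets of $\mathbb R^2$.

Fix $\varepsilon>0$ and an interval $J$ of length one. Let $Y_k$ be the set of all $z\in Z_t\cap J$ such that

$$|\psi(t,z')-\psi(t,z)|\le\varepsilon|z'-z|^{1/2}\quad\text{whenever }|z'-z|\le1/k.$$

Dividing $J$ into $k$ equal parts, we cover $G(Y_k)$ by $k$ rectangles with sides $\varepsilon k^{-1/2}$ and $(ck)^{-1/2}$. So $G(Y_k)$ has outer measure at most $\varepsilon c^{-1/2}$.

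By (16), the increasing sets $Y_k$ exhaust $Z_t\cap J$ up to a null set. Lebesgue outer measure is continuous along increasing unions, so the same bound holds for $G(Z_t\cap J)$. Since $\varepsilon$ and $J$ are arbitrary, the square $[-\rho,\rho]^2$ is null, a contradiction. □

**Corollary 3.2** *Suppose that $\nu(A)=2$ and that $A-A^\top$ has rank two. Let $V:=\operatorname{Ker}(A-A^\top)$.*

(i) *If $\langle Av,v\rangle>0$ for all $v\in V\setminus\{0\}$, then $f_h^A$ is pseudomonotone on $\mathbb R^n$ for some lsc $h$.*

(ii) *If $\langle Av,v\rangle<0$ for some $v\in V$, then no $h$ makes $f_h^A$ quasimonotone on $K$.*

*Proof* (i) Let $P\in\mathbb R^{2\times n}$ have orthonormal rows and kernel $V$. The matrix $B:=\frac12(A+A^\top)+\lambda P^\top P$ is positive definite for large $\lambda$. The matrix $A-B$ vanishes on $V$ and has range in $V^\perp$. Hence, $A=B+P^\top A_0P$ for some $A_0\in\mathbb R^{2\times2}$, and Corollary 3.1 applies.

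(ii) Since $\nu(A)=2$, the vector $v$ lies in a plane on which $A$ is negative definite. As $v\in V$, the form $\omega_A$ vanishes on this plane, and Theorem 3.4 applies. □

**Example 3.1** For $\varepsilon\ne0$, the matrices

$$A'=\begin{pmatrix}-1&\varepsilon&0\\-\varepsilon&-1&0\\0&0&1\end{pmatrix},\qquad A''=\begin{pmatrix}-1&0&0\\0&-1&\varepsilon\\0&-\varepsilon&1\end{pmatrix}$$

have the same symmetric part. By Corollary 3.2, some lsc function makes $f_h^{A'}$ pseudomonotone, whereas no function makes $f_h^{A''}$ quasimonotone on $K$, however small $\varepsilon$ is.

### 3.3 A Comparison with Known Existence Results

The case $n=2$ of the following data is used in [4, Example 3.3], where pseudomonotonicity is shown to fail for $h(x)=-x_1^3$.

**Example 3.2** Let $a=0$, and consider

$$A=\operatorname{diag}(1,-1,\dots,-1),\qquad K=\big\{x\in\mathbb R^n:x_1\ge\tfrac12(x_2^2+\dots+x_n^2)\big\}.$$

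Here $\nu(A)=n-1$. Theorem 3.3 and its proof give three different situations.

- For $n=2$, the polynomial $h(x)=x_2^3+x_2-\frac12x_1^2$ makes $f_h^A$ pseudomonotone.
- For $n=3$, an lsc function does so, but no continuous function does.
- For $n\ge4$, no function makes $f_h^A$ even quasimonotone.

In every dimension, the asymptotic cone of $K$ is the ray generated by $(1,0,\dots,0)$. The quadratic form of $A$ is positive near this vector, and $\operatorname{Ker}A=\{0\}$. Thus, [4, Corollary 3.3] gives a nonempty and compact solution set for every convex $h:\mathbb R^n\to\mathbb R$. For $n\ge4$, none of these problems is covered by an existence theorem that assumes quasimonotonicity of $f_h^A$.

**Remark 3.1** The general existence theorem in [4] assumes that the problem is solvable on every nonempty compact convex subset (see [4, Definition 3.1]). By Theorem 3.2, every locally Lipschitz operator on $\mathbb R^2$ belongs to a pair with this property whose bifunction is strongly pseudomonotone. By Theorem 3.1, the analogous statement is false in every dimension $n\ge3$, already for $T(x)=-x$.

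## 4 Conclusions

On a set with nonempty interior, a pseudomonotone or quasimonotone affine mixed variational inequality allows at most two negative eigenvalues in the symmetric part of its matrix. The bound holds for arbitrary real-valued functions, and almost everywhere for locally Lipschitz operators. It is attained by lsc functions and never by continuous ones.

For symmetric matrices, this bound is the only obstruction. For nonsymmetric matrices we have not obtained a full characterization. When $\nu(A)=2$, it remains to decide whether a suitable function exists whenever $\omega_A$ is nonzero on every plane on which $A$ is negative definite.
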